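# Counterfactual Transportability without Transport Formulas: Experiments with Unrecorded Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

The framework of Correa, Lee and Bareinboim (2022) gives every domain and every experiment its own causal diagram, and their algorithm uses these diagrams to write a transport formula. We ask what survives when the analyst knows which variables an experiment assigned, but not in what order or from which observations. We assume finite value sets, positive distributions, and assignments that do not read unobserved variables. Exactly the same queries remain transportable, and concave programs recover what is needed to compute them. The formulas, however, are lost. With five binary variables and two candidate diagrams, a transportable counterfactual has no subtraction-free expression. If a study pools two treatment orders, rational data can determine a value that is not expressible by radicals. Its algebraic degree can be doubly exponential in the number of variables, and we prove a doubly exponential upper bound for the recovered factors when value sets are bounded. Finally, we give a graphical condition under which the factor of a c-component keeps a subtraction-free expression for all value sets. The condition is always sufficient. It is necessary when each treatment is a parent of all its descendants in the component.

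## 1. Introduction

Transportability theory determines when evidence collected in some populations answers a causal question about another (Pearl & Bareinboim, 2011). Its completeness theorems usually make two assertions together: a graphical test decides whether the data determine the query, and whenever they do, the query equals an expression in the input probabilities. Correa et al. (2022, Theorem 5.1) state such a result for counterfactual queries. Their algorithm, CTFTR, builds on work on soft interventions (Correa & Bareinboim, 2020).

A distinctive feature of their framework is that a mechanism can have different arguments in different domains and experiments. Two datasets may therefore follow different causal orders. The algorithm must be told the diagram behind each one, and this information is easily lost. A trial report may list the treatments a patient received without saying which came first or what was consulted in choosing the second.

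**Example 1.1** (Two drugs and two markers). Drugs $X_1,X_2$ act on markers $A_1,A_2$, which share an unobserved cause. All four variables affect an outcome $Y$. The diagram is

$$X_1\to A_1\leftrightarrow A_2\leftarrow X_2,\qquad X_1,X_2,A_1,A_2\to Y .$$

In a target population $\pi^*$, we want the cross-world term of a natural direct effect,

$$\theta=P^*\big(Y_{X_1=1,\,X_2=1,\,A_{1[X_1=0]},\,A_{2[X_2=0]}}=1\big).$$

A trial assigns both drugs in a population $\pi^1$, which differs from the target only in the mechanism of $Y$. A survey observes a population $\pi^2$, which differs only in the mechanisms of the markers. With $q(a_1,a_2\mid x_1,x_2)=P^*(a_1,a_2\mid do(x_1,x_2))$,

$$\theta=\sum_{a_1,a_2}P^2(Y=1\mid X_1=1,X_2=1,a_1,a_2)\;q(a_1,a_2\mid 0,0).\tag{1}$$

If the trial assigns $X_1$, measures $A_1$, and then chooses $X_2$, we have

$$q=P^1(a_1\mid x_1)\,P^1(a_2\mid x_1,a_1,x_2).\tag{2}$$

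If it proceeds in the opposite order, we have

$$q=P^1(a_2\mid x_2)\,P^1(a_1\mid x_2,a_2,x_1).\tag{3}$$

If the trial pools sites of both kinds without site labels, neither formula need hold. We will see that $\theta$ is nevertheless determined by $P^1$ and $P^2$, even when the analyst does not know which of these three situations occurred. ■

This paper examines how far each assertion of the completeness theorem extends when the diagrams of the experiments are withheld. Throughout, inputs are positive and assignments use only observed values and independent randomness. Our contributions are the following.

1. **Transportability is unchanged.** Withholding the assignment rules, including their order, loses no information about any query (Theorem 3.1).
2. **Lower bounds on formulas.** In Example 1.1, no subtraction-free expression covers both orders (Theorem 4.1). With pooled orders and suitable value sets, $\theta$ need not be expressible by radicals, and its degree can be doubly exponential (Theorems 4.2 and 4.3).
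3. **Graphical condition.** A c-component keeps its expression if it contains no path that we call a crossing. The converse holds when treatments are parents of all their descendants in the component (Theorem 5.1).

The closest negative result we know is due to Kivva et al. (2026). They exhibit a query that is identifiable from three bivariate marginals but equals no single rational function of them. That query is computed by solving a linear system, so it is rational whenever the data are. In our examples every study records all variables, and Theorem 4.2 excludes linear algebra, case distinctions and radicals together. Yvernes et al. (2025) compare notions of identifiability over collections of diagrams, and Tikka (2026) gives a sufficient test for a derivation to stay valid in another diagram. Theorem 4.1 gives two diagrams over which a query is identifiable although no subtraction-free formula is valid in both.

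Our positive result adapts a classical idea. An ignorable design factors out of the likelihood (Rubin, 1978), and Gill et al. (1997) use a Kullback–Leibler argument to prove uniqueness of such a factorization under coarsening at random. Mixtures of causal orders, and normalization identities like the one we use, appear in the process formalism of Oreshkov et al. (2012).

Section 2 defines the model. Section 3 treats transportability, Section 4 gives the lower bounds, and Section 5 gives the graphical condition. Proofs are in the appendices.

### 1.1. Preliminaries

Let $\mathbf V$ be a set of $n$ variables with finite value sets $\mathfrak X_V$. A structural causal model (SCM) generates each $V$ as $f_V(\mathbf{pa}_V,\mathbf U_V)$ from mutually independent exogenous variables $\mathbf U$. It is *compatible* with an acyclic diagram $\mathcal G$ if the observed arguments of $f_V$ are parents of $V$, and two functions share an exogenous argument only when a bidirected edge joins them. A *c-component* is a connected component of the bidirected part of a diagram. The set of ancestors $An(\cdot)$ includes its argument.

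For $\mathbf T\subseteq\mathbf V$, the *c-factor* (Tian & Pearl, 2002) is

$$Q[\mathbf T](\mathbf v)=P\big(f_V(\mathbf{pa}_V,\mathbf U_V)=v\ \text{ for all }V\in\mathbf T\big),$$

with all values read from $\mathbf v$. Two facts follow from this definition. If $\mathbf S,\mathbf T$ are disjoint and no bidirected edge joins them, then $Q[\mathbf S\cup\mathbf T]=Q[\mathbf S]Q[\mathbf T]$. If $V\in\mathbf T$ has no child in $\mathbf T$, then $\sum_vQ[\mathbf T]=Q[\mathbf T\setminus\{V\}]$.

Each domain $\pi^i$ has a diagram $\mathcal G^i$ and a set $\Delta^i$. Outside $\Delta^i$, its functions and the law of their exogenous arguments agree with those of the target $\pi^*$. A *family* consists of one SCM per domain satisfying these requirements. A *query* is a function of the target SCM, such as a nested or conditional counterfactual probability.

## 2. Experiments with Unrecorded Protocols

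A *study* is specified by a domain $\pi^i$ and a set $\mathbf Z$ of *treatments*. It is observational when $\mathbf Z=\emptyset$. Let $\mathbf N=\mathbf V\setminus\mathbf Z$, and let $\mathcal H$ be $\mathcal G^i$ without the edges that have an arrowhead in $\mathbf Z$. The *components of the study* are the c-components of $\mathcal H[\mathbf N]$. For $V\in\mathbf N$, write

$$\mathbf Z_V=\mathbf Z\cap An(V)_{\mathcal H}$$

for the treatments that must be assigned before $V$ can be observed.

**Definition 2.1** (Protocol). A protocol draws a random seed independent of $\mathbf U$ and assigns the treatments one at a time. Each $V\in\mathbf N$ is generated by $f_V$ and becomes visible once all of $\mathbf Z_V$ has been assigned. The next treatment and its value are functions of the seed, the earlier assignments, and the visible values. The protocol is *static* if the order of the treatments is fixed. ■

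Every policy $\sigma_{\mathbf Z}$ with an acyclic diagram, as used by Correa et al. (2022), is a static protocol. One example is *uniform randomization*, which draws $\mathbf Z$ uniformly without consulting anything. General protocols go beyond that framework by letting the order vary between units. They include data pooled from sites that share a domain but use different policies.

**Lemma 2.1** (Protocol factorization). *For every protocol there is a function $w:\mathfrak X_{\mathbf V}\to[0,1]$ such that, in every compatible SCM, the study has distribution*

$$P(\mathbf v)=w(\mathbf v)\,Q[\mathbf N](\mathbf v)=w(\mathbf v)\prod_{\mathbf B}Q[\mathbf B](\mathbf v),\tag{4}$$

*where $\mathbf B$ ranges over the components of the study.* ■

For a known static protocol, the factors in (4) are separated by conditioning along a topological order. Here the order is unknown, and a single order may not exist.

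## 3. Transporting Counterfactuals from Unrecorded Protocols

The analyst knows the $\mathcal G^i$, the $\Delta^i$, and the domain and treatments of each study. The data are the distributions of the studies over $\mathbf V$, which we assume positive.

**Definition 3.1** (Transportability from unrecorded protocols). A query is transportable from unrecorded protocols if it has the same value in any two families that produce the same positive data, where each family may use its own protocols. ■

Fix a component $\mathbf B$ of a study. For a tuple $r$ of functions $r_V:\mathfrak X_{\mathbf{Pa}_V}\to\mathfrak X_V$, one for each $V\in\mathbf B$, define

$$e_r(\mathbf v)=\prod_{V\in\mathbf B}1[r_V(\mathbf{pa}_V)=v].$$

Let $\mathcal L_{\mathbf B}$ be the real affine hull of these vectors. It depends only on the value sets and the parents of the members of $\mathbf B$.

**Lemma 3.1** (Recovering a factor without an order). *Under every protocol with $P>0$, the factor $Q[\mathbf B]$ is the unique solution of*

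$$\text{maximize }\ \sum_{\mathbf v}P(\mathbf v)\log q(\mathbf v)\quad\text{subject to } q\in\mathcal L_{\mathbf B},\ q>0.\tag{5}$$

■

In Example 1.1, the feasible points are the positive kernels whose $A_1$-margin ignores $x_2$ and whose $A_2$-margin ignores $x_1$. These are the no-signalling kernels of quantum information, where this program is used to regularize empirical frequencies (Lin et al., 2018).

---

**Algorithm 1** PROTOCOLTR

**Input:** a counterfactual probability, the selection diagrams, and the studies with their distributions.

**Output:** the value of the query, or FAIL.

1. Run CTFTR as if every study used uniform randomization. If it fails, **return** FAIL. Otherwise let $\Phi$ be its expression.
2. For every component $\mathbf B$ of every study, obtain $Q[\mathbf B]$ from (5).
3. Replace the distribution of each study by $\prod_{\mathbf B}Q[\mathbf B]/|\mathfrak X_{\mathbf Z}|$.
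4. **Return** the value of $\Phi$ on these distributions.

---

**Theorem 3.1** (No information is lost). *Suppose a family $\mathfrak M$ produces positive data under some protocols. For any family $\mathfrak M'$, the following are equivalent:*

1. *$\mathfrak M'$ produces the same data under some protocols;*
2. *$\mathfrak M'$ produces the same data under the protocols actually used;*
3. *$\mathfrak M'$ and $\mathfrak M$ agree when every study uses uniform randomization.*

*In particular, a query is transportable from unrecorded protocols if and only if it is transportable from the uniformly randomized studies.* ■

Algorithm 1 therefore inherits the soundness and completeness guarantees of CTFTR. The equivalence of conditions 1 and 2 also shows that sharp bounds on non-transportable queries are unaffected.

The assumption that protocols read no confounder is needed. If a confounded variable can also change its arguments, it is no longer enough for a query to be transportable under each candidate diagram.

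**Example 3.1** (A confounded variable with unknown arguments). Let the target diagram be $X_1\leftrightarrow Y\leftarrow X_2$. An observational source has $\Delta=\{X_1,X_2\}$ and one more edge, either $X_1\to X_2$ or $X_2\to X_1$. The effect of $X_2$ on $Y$ is transportable under each diagram. In the first we adjust for $X_1$, and in the second we condition on $X_2$.

Take independent bits $U,E_1,E_2$, where $U$ is fair and $P(E_j=1)=1/4$. Consider the models

$$\begin{aligned}
&X_1=U, && X_2=X_1\oplus E_1, && Y=U\oplus E_2;\\
&X_2=U, && X_1=X_2\oplus E_1, && Y=X_2\oplus E_1\oplus E_2.
\end{aligned}$$

In both, $(X_1,\ X_1\oplus X_2,\ X_1\oplus Y)$ has the law of $(U,E_1,E_2)$, so the data agree. Yet $P^*(Y_{X_2=0}=0)$ is $1/2$ in the first and $5/8$ in the second. ■

## 4. Limits of Transport Formulas

By Theorem 3.1 and Equation (1), the query $\theta$ is transportable from unrecorded protocols. We now ask whether the optimization in Algorithm 1 can be replaced by a formula.

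### 4.1. Two Candidate Diagrams

**Definition 4.1** (Expression). An expression is a finite term built from entries of the input distributions and positive real constants by addition, multiplication and division. It may depend on the value sets. ■

Marginals and conditionals are expressions, and so is every output of CTFTR.

**Theorem 4.1** (No common expression). *In Example 1.1 with binary variables, no expression equals $\theta$ for all families and all static protocols that give positive data. Likewise, no expression equals $q(0,1\mid0,0)$ throughout this class.* ■

Every model in this theorem belongs to the framework of Correa et al. (2022). The analyst lacks only one bit, namely which treatment came first.

The proof rests on the fact that an expression amplifies relative errors by a bounded factor. Schulman and Srivastava (2016) study the conditioning of causal identification in this metric. We construct two trials whose probabilities have ratios tending to one, while their values of $\theta$ have ratio tending to two.

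### 4.2. Pooled Studies

For static protocols, case distinctions still give a closed form. One can evaluate (2) and (3) and keep a result $q\in\mathcal L_{\mathbf B}$ that satisfies the first-order conditions of (5). Pooling removes this possibility.

**Theorem 4.2** (No formula in radicals). *Let $k\ge3$ be odd. In Example 1.1, let $X_1$ and $A_2$ take $k$ values, and let the other variables be binary. There are a family and an equal mixture of two static protocols such that:*

1. *all entries of $P^1$ and $P^2$ are positive rational numbers;*
2. *$\theta$ and $q(0,0\mid0,0)$ have degree at least $2^k-1$ over $\mathbb Q$ and are not expressible by radicals over $\mathbb Q$.*

*For every $m\ge1$, there is also a two-study instance with $2m+3$ variables, each binary or ternary, in which these conclusions hold with degree at least $2^{3^m}-1$.* ■

Thus no finite computation with rational constants, arithmetic, roots and comparisons returns the exact transported value on all inputs. This already holds for five variables with at most three values each.

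The proof reduces the factorization (4) to an equation in a sum of $k$ square roots. This equation describes a line meeting a $k$-ellipse, whose degree was computed by Nie et al. (2008). Bajaj (1988) used Galois theory in a similar way for geometric optimization problems.

The next result shows that doubly exponential growth is the worst possible for bounded value sets. It specializes the reality and counting theorem of Varchenko (1995) for critical points of products of linear forms. We include a short direct proof.

**Theorem 4.3** (Degree upper bound). *If a study has a positive rational distribution under some protocol, then for each of its components $\mathbf B$, the entries of $Q[\mathbf B]$ generate a totally real number field of degree at most $2^{|\mathfrak X_{\mathbf V}|}$.* ■

On rational data from $z$ studies, the output of Algorithm 1 lies in the compositum of at most $nz$ such fields. For variables with at most three values, its degree is at most $2^{nz3^n}$. Together with Theorem 4.2, this makes the worst degree for two studies $2^{2^{\Theta(n)}}$.

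## 5. A Graphical Condition for Expressions

The difficulty in Example 1.1 comes from two confounded variables, either of which can be observed while the other still awaits its treatment. The following definition extends this pattern.

**Definition 5.1** (Crossing). A crossing in a component $\mathbf B$ is a path

$$A_1\leftrightarrow C_1\leftrightarrow\cdots\leftrightarrow C_\ell\leftrightarrow A_2,\qquad \ell\ge0,$$

such that neither of $\mathbf Z_{A_1},\mathbf Z_{A_2}$ contains the other, and $\mathbf Z_{C_j}\subseteq\mathbf Z_{A_1}\cap\mathbf Z_{A_2}$ for all $j$. It is *direct* if $A_1$ has a parent in $\mathbf Z\setminus\mathbf Z_{A_2}$ and $A_2$ has a parent in $\mathbf Z\setminus\mathbf Z_{A_1}$. ■

One connectivity search per pair of endpoints detects crossings in $O(n^4)$ time.

Order $\mathbf B$ by increasing $|\mathbf Z_V|$, and break ties by a topological order of $\mathcal H$. In this order $\prec$, ancestors precede their descendants. Let $\mathbf S_V$ be the c-component of $V$ in $\mathcal H[\{D\in\mathbf B:D\preceq V\}]$, and put $\mathbf M_V=(\mathbf S_V\cup Pa(\mathbf S_V))\setminus\{V\}$.

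**Theorem 5.1** (Crossing condition). *Let $\mathbf B$ be a component of a study.*

1. *If $\mathbf B$ has no crossing, then under every protocol with $P>0$,*
$$Q[\mathbf B]=\prod_{V\in\mathbf B}P(v\mid\mathbf m_V).\tag{6}$$
2. *If $\mathbf B$ has a direct crossing, then for suitable value sets some entry of $Q[\mathbf B]$ has no expression in $P$ valid for all compatible SCMs and static protocols with $P>0$. Also, for suitable value sets, some SCM and mixture of two static protocols give a positive rational $P$ and an entry of $Q[\mathbf B]$ that is not expressible by radicals.*

*Consequently, if $\mathbf Z_V\subseteq Pa(V)$ for every $V\in\mathbf B$, then $Q[\mathbf B]$ has protocol-independent expressions for all value sets if and only if $\mathbf B$ has no crossing.* ■

Equation (6) is the formula of Tian and Pearl (2002) for one particular order. The theorem says that this order is correct whichever order the protocol followed. CTFTR thus keeps its formula whenever the components it draws on have no crossings. This includes every study with a single treatment.

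**Example 5.1** (An indirect crossing). Consider $X_1\to D_1\to A_1\leftrightarrow A_2\leftarrow D_2\leftarrow X_2$ with $\mathbf Z=\{X_1,X_2\}$. Equation (6) gives $Q[\{D_j\}]=P(d_j\mid x_j)$. Applying Lemma 2.1 to constant mechanisms gives $\sum_{x_1,x_2}w=1$. Hence

$$Q[\{A_1,A_2\}]=\sum_{x_1,x_2}\frac{P(\mathbf v)}{P(d_1\mid x_1)P(d_2\mid x_2)}.$$

Directness therefore cannot simply be omitted from part 2. ■

## 6. Conclusions

For positive data and assignments that read no unobserved variable, the diagrams of the experiments are unnecessary for counterfactual transportability (Theorem 3.1). They do matter for transport formulas. One missing bit about the order can rule out every subtraction-free expression (Theorem 4.1), and pooling two orders can rule out radicals (Theorem 4.2). The decision part of the completeness theorem of Correa et al. (2022) therefore extends to unrecorded protocols, while its guarantee of an expression does not.

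Theorem 5.1 characterizes the components that keep an expression when treatments are parents of all their descendants in the component. We have not classified components whose crossings are all indirect. Nor have we classified individual queries, which may need only part of a component or combine several studies.

## A. Transportability from Unrecorded Protocols

*Proof of Lemma 2.1.* Fix a seed $\omega$ and an assignment $\mathbf v$. Simulate the protocol by showing it the value in $\mathbf v$ whenever a variable of $\mathbf N$ becomes visible. Let $w_\omega(\mathbf v)$ indicate that all its assignments agree with $\mathbf v$. For exogenous values $\mathbf u$, the real run ends in $\mathbf v$ exactly when

$$w_\omega(\mathbf v)=1\quad\text{and}\quad f_V(\mathbf{pa}_V,\mathbf u_V)=v\ \text{ for all }V\in\mathbf N.\tag{7}$$

Indeed, a run ending in $\mathbf v$ shows the protocol the values of $\mathbf v$ and satisfies each equation. Conversely, under (7), induction on the steps of the run shows that every generated value agrees with $\mathbf v$. Taking expectations over the independent $\omega$ and $\mathbf U$ gives (4), with $w=E[w_\omega]$. □

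*Proof of Lemma 3.1.* Let $R=w\prod_{\mathbf B'\ne\mathbf B}Q[\mathbf B']$. Since $P=Q[\mathbf B]R>0$, both factors are positive. The factor $Q[\mathbf B]$ is an average of vectors $e_r$, so it is feasible.

Replacing the mechanisms of $\mathbf B$ by a deterministic tuple $r$ gives another compatible SCM. By Lemma 2.1, its distribution under the same protocol is $e_rR$. Thus

$$\sum_{\mathbf v}e_r(\mathbf v)R(\mathbf v)=1\quad\text{for all } r.\tag{8}$$

By linearity, $qR$ is a probability distribution for every feasible $q$. Therefore

$$\sum_{\mathbf v}P\log Q[\mathbf B]-\sum_{\mathbf v}P\log q=\sum_{\mathbf v}P\log\frac{P}{qR}\ \ge 0 .$$

By Gibbs' inequality, equality holds only if $qR=P$, that is, $q=Q[\mathbf B]$. □

*Proof of Theorem 3.1.* Uniform randomization has distribution $Q[\mathbf N]/|\mathfrak X_{\mathbf Z}|$. So condition 3 says that the two families have the same $Q[\mathbf N]$ in every study. Lemma 3.1 gives $1\Rightarrow3$, Lemma 2.1 gives $3\Rightarrow2$, and $2\Rightarrow1$ is immediate.

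Positive data imply $Q[\mathbf N]>0$. Hence a pair of families witnessing non-transportability from unrecorded protocols also witnesses it, with positive data, under uniform randomization. The converse holds because uniform randomization is a protocol. □

## B. Limits of Transport Formulas

In Sections B.1 and B.2 we specify the marker mechanisms shared by $\pi^*$ and $\pi^1$, and the outcome mechanism shared by $\pi^*$ and $\pi^2$. In $\pi^1$, the outcome is an independent fair bit. In $\pi^2$, the markers are independent and uniform. In every domain, the natural treatments are independent and uniform. We write $p(x_1,x_2,a_1,a_2)$ for the margin of the trial, so that $P^1=p/2$.

### B.1. Two Candidate Diagrams

**Lemma B.1.** *For every expression $\Phi$ there is a constant $L$ with the following property. If two positive inputs have all entrywise ratios in $[c^{-1},c]$, then the two values of $\Phi$ have ratio in $[c^{-L},c^L]$.* ■

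*Proof.* Induct on the term. Take $L=0$ for a constant and $L=1$ for an entry. For a sum, take the larger of the two constants. For a product or quotient, add them. □

*Proof of Theorem 4.1.* Let $0<\eta<1/4$. The markers share an exogenous pair $(R_1,R_2)$. It equals $(0,1)$ with probability $\eta$, equals $(1,0)$ with probability $2\eta$, and equals each of $(0,0)$ and $(1,1)$ with probability $(1-3\eta)/2$. Set $A_j=R_j$ when $X_j=0$. When $X_j=1$, let $A_j$ be a private fair bit.

The protocol first sets $X_1=0$ with probability $\eta$. It then sets $X_2=0$ with probability $2\eta$ if $(X_1,A_1)=(0,0)$, and with probability $\eta$ otherwise. The resulting $p$ is positive.

Obtain a second model and static protocol by exchanging the subscripts 1 and 2. Its distribution is $\tilde p(x_1,x_2,a_1,a_2)=p(x_2,x_1,a_2,a_1)$. We compare $p$ and $\tilde p$ as $\eta\to0$.

- If $x_1=x_2=0$, the entries with $a_1=a_2$ are fixed by the exchange. The two entries with $a_1\ne a_2$ both equal $2\eta^3$.
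- If $x_1\ne x_2$, every entry is $(\eta/4)(1+O(\eta))$.
- If $x_1=x_2=1$, every entry is $(1-\eta)^2/4$.

Thus $\tilde p/p\to1$ entrywise. However, $q(0,1\mid0,0)$ is $\eta$ in the first model and $2\eta$ in the second.

In both families, let $Y=1$ have probability $1/2$ when $(a_1,a_2)=(0,1)$, and probability $\eta^2$ otherwise. The two distributions $P^2$ are then identical and positive. By (1), the two values of $\theta$ are $\eta/2+O(\eta^2)$ and $\eta+O(\eta^2)$. An expression for either quantity would contradict Lemma B.1. □

### B.2. Pooled Studies

Let $\Gamma$ be an abelian group of odd order $k\ge3$. Take indeterminates $\mu_t,\delta_t$ for $t\in\Gamma$, and put $\rho=\sum_t\mu_t$. Define

$$F(\xi)=\prod_{\varepsilon\in\{\pm1\}^\Gamma}\Big(\rho-\sum_t\varepsilon_tr_t\Big),\qquad r_t^2=\xi^2-2\delta_t\xi+\mu_t^2.\tag{9}$$

The product is even in each $r_t$. Hence $F$ is a polynomial with integer coefficients, homogeneous of degree $2^k$ in $(\xi,\mu,\delta)$. Its coefficient of $\xi^{2^k}$ is $\prod_\varepsilon(-\sum_t\varepsilon_t)$, which is nonzero because $k$ is odd. At $\xi=0$ we may take $r_t=\mu_t$, so $F(0)=0$. Let $G=F/\xi$, which has degree $2^k-1$ in $\xi$.

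**Lemma B.2.** *The polynomial $G$ is irreducible over $\mathbb Q(\mu,\delta)$, and its Galois group is not solvable.* ■

*Proof.* (A transposition.) Specialize $\delta_t=\mu_t$ for all $t\ne0$. Then $r_t=\pm(\mu_t-\xi)$ for these $t$. Pairing the two signs of $r_0$ writes $F$ as the product, over $J\subseteq\Gamma\setminus\{0\}$, of

$$F_J=(c_J+b_J\xi)^2-(\xi^2-2\delta_0\xi+\mu_0^2),$$

where $c_J=\mu_0+2\sum_{t\in J}\mu_t$ and $b_J=k-1-2|J|$. Each $b_J$ is even, so $b_J^2-1\neq0$ and $F_J$ is quadratic. For $J=\emptyset$,

$$F_\emptyset=\xi\big((b_\emptyset^2-1)\xi+2(b_\emptyset\mu_0+\delta_0)\big).$$

For $J\ne\emptyset$, one quarter of the discriminant of $F_J$ is

$$D_J=(c_J+b_J\delta_0)^2+(b_J^2-1)(\mu_0^2-\delta_0^2).$$

This quadratic form has rank three, so it is irreducible. For $t\ne0$, it involves $\mu_t$ exactly when $t\in J$, so no two of the $D_J$ are proportional. By unique factorization, no product of a nonempty set of them is a square in $\mathbb Q(\mu,\delta_0)$.

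It follows that the specialized $G$ has distinct nonzero roots. Its Galois group contains an element that exchanges the roots of one $F_J$ and fixes all other roots. The Galois group of a separable specialization of the same degree embeds, as a permutation group, in the original Galois group (van der Waerden, 1991, §8.10). So $G$ itself has distinct nonzero roots, and its group contains a transposition.

(Irreducibility.) Let $\xi$ be any root of $G$ in an algebraic closure of $\mathbb Q(\mu,\delta)$. Choose the square roots in (9) so that $\sum_tr_t=\rho$, and set $y_t=(\mu_t-r_t)/\xi$. Then

$$\sum_ty_t=0,\qquad \delta_t=\mu_ty_t+\frac{\xi}{2}(1-y_t^2).\tag{10}$$

Consider the $2k$ elements $(\mu_t)_{t\in\Gamma}$, $\xi$ and $(y_t)_{t\ne0}$. By (10), they generate a field containing $\mathbb Q(\mu,\delta)$, which has transcendence degree $2k$. They are therefore algebraically independent.

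The same is true for the elements built from any other root $\xi'$. So there is a field isomorphism that fixes each $\mu_t$ and sends $(\xi,y)$ to $(\xi',y')$. By (10), it also fixes each $\delta_t$. All roots of $G$ thus have the same minimal polynomial. Since the roots are distinct, $G$ is irreducible.

(Non-solvability.) Call two roots equivalent if they are equal or their transposition lies in the Galois group. This is an equivalence relation preserved by the group. By transitivity, its classes have a common size $h\ge2$, which divides $2^k-1$. For odd $k$, this number is divisible by neither 2 nor 3. Hence $h\ge5$, and the group contains the non-solvable group $S_h$. □

We use Hilbert's irreducibility theorem in the following form (Serre, 1992, §§3.3–3.4). An irreducible polynomial over $\mathbb Q(T_1,\dots,T_d)$ remains irreducible, with the same Galois group, at all but $o(M^d)$ of the integer specializations in $[-M,M]^d$.

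*Proof of Theorem 4.2.* (The model.) Let $X_1,A_2$ take values in $\Gamma$. Write

$$s=(-1)^{a_1+x_2},\qquad t=a_2+x_1 .$$

Choose real numbers $y_t$ with $\sum_ty_t=0$ and $|y_t|<1/2$. The markers share two independent uniform elements $U_0,U_1$ of $\Gamma$. Set $A_2=U_{x_2}$. Using private noise, let $A_1=a_1$ with probability

$$\tfrac12\big(1+(-1)^{a_1}(y_{U_0+x_1}-y_{U_1+x_1})\big).$$

Fixing $U_{x_2}=a_2$ and averaging over the other element gives

$$q(a_1,a_2\mid x_1,x_2)=\frac{1+sy_t}{2k}.\tag{11}$$

(The protocols.) Choose $|\lambda|<1/2$ and numbers $g_t>1/2$ with $\sum_tg_t=k$. The first protocol draws $X_1$ uniformly, observes $A_1$, and picks $x_2$ with probability $(1+2\lambda s)/2$. The second draws $X_2$ uniformly, observes $A_2$, and picks $x_1$ with probability $(2g_t-1)/k$. Their equal mixture has $w=(g_t+\lambda s)/(2k)>0$. By Lemma 2.1,

$$p=\frac{\mu_t+s\delta_t}{4k^2},\qquad \mu_t=g_t+\lambda y_t,\qquad \delta_t=\lambda+g_ty_t.\tag{12}$$

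(Rational data.) Equation (12) maps the affine space $\{\sum g_t=k,\ \sum y_t=0\}$ of triples $(g,y,\lambda)$ into the hyperplane $\{\sum\mu_t=k\}$ of pairs $(\mu,\delta)$. At $(\mathbf 1,\mathbf 0,0)$ its derivative is $d\mu_t=dg_t$, $d\delta_t=d\lambda+dy_t$, which is bijective. By the inverse function theorem, every point of some neighborhood $O$ of $(\mathbf 1,\mathbf 0)$ in that hyperplane comes from admissible parameters.

Remove from $O$ the points with $\sum_t\delta_t/\mu_t=0$. The positive multiples of the remaining points form a nonempty open cone in $\mathbb R^{2k}$, which contains a positive proportion of the integer points. By Lemma B.2 and Hilbert's theorem, at one of these points $G$ is irreducible over $\mathbb Q$ with non-solvable group. Rescale this point by a rational factor so that it lies in $O$. By homogeneity, rescaling preserves both properties. The corresponding $p$ is positive and rational.

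(The value.) Eliminating $g_t$ from (12) gives (10) with $\xi=2\lambda$. The numbers $r_t=\mu_t-\xi y_t$ then satisfy the quadratic relations in (9) and sum to $\rho$. So $F(2\lambda)=0$. If $\lambda$ were zero, we would have $\sum_t\delta_t/\mu_t=\sum_ty_t=0$, which was excluded. Hence $G(2\lambda)=0$. It follows that $\lambda$ has degree $2^k-1$ and is not expressible by radicals.

By (10) and (11),

$$\lambda=\frac{\delta_0-\mu_0y_0}{1-y_0^2},\qquad q(0,0\mid0,0)=\frac{1+y_0}{2k}.$$

So $q(0,0\mid0,0)$ is algebraic and generates a field containing $\lambda$. It therefore has degree at least $2^k-1$ and is not expressible by radicals. Let $Y=1$ have probability $2/3$ when $(a_1,a_2)=(0,0)$, and $1/3$ otherwise. Then $P^2$ is positive and rational, and $\theta=(1+q(0,0\mid0,0))/3$ has the same properties.

(Bounded value sets.) Take $\Gamma=\mathbb Z_3^m$. Replace each of $X_1$ and $A_2$ by its $m$ ternary coordinates, give each coordinate the edges of the original variable, and join all markers by bidirected edges. The protocols assign the coordinates of $X_1$ consecutively. The distributions and the query are unchanged, and there are $2m+3$ variables. □

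### B.3. The Upper Bound

*Proof of Theorem 4.3.* Call a complex vector $q$ a *solution* if it has no zero entry, lies in the complex affine hull of the $e_r$, and satisfies $\sum_{\mathbf v}e_rP/q=1$ for all $r$. By (8), $Q[\mathbf B]$ is a solution.

For two solutions $q,q'$, linearity gives $\sum Pq'/q=\sum Pq/q'=1$. Since $\sum P=1$,

$$\sum_{\mathbf v}P(\mathbf v)\,\frac{(q(\mathbf v)-q'(\mathbf v))^2}{q(\mathbf v)\,q'(\mathbf v)}=0.\tag{13}$$

The vectors $P$ and $e_r$ are rational, so every automorphism of $\mathbb C$ permutes the solutions. Taking $q'=\bar q$ in (13) gives $\sum P\,(\operatorname{Im}q)^2/|q|^2=0$. Thus every solution is real. If two solutions have the same signs in every coordinate, all terms of (13) are nonnegative, and the solutions coincide.

The orbit of $Q[\mathbf B]$ under the automorphisms of $\mathbb C$ therefore consists of at most $2^{|\mathfrak X_{\mathbf V}|}$ vectors, all real. A vector with a finite orbit has algebraic entries, and the size of the orbit is the degree of the field they generate. □

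## C. The Graphical Condition

Call $T\in\mathbf S$ a *top* of $\mathbf S$ if $\mathbf Z_D\subseteq\mathbf Z_T$ for all $D\in\mathbf S$.

**Lemma C.1.** *If $\mathbf B$ has no crossing, every nonempty bidirected-connected set $\mathbf S\subseteq\mathbf B$ has a top. In particular, its $\prec$-last member is a top.* ■

*Proof.* Take a smallest connected $\mathbf S$ with no top, and a bidirected spanning tree of it. For each leaf $L$, choose a top $T_L$ of $\mathbf S\setminus\{L\}$. The sets $\mathbf Z_L$ and $\mathbf Z_{T_L}$ are incomparable, since otherwise $\mathbf S$ would have a top.

Let $L'\ne L$ be another leaf. If $T_L\ne L'$, then $\mathbf S\setminus\{L'\}$ contains both $L$ and $T_L$, and so $T_{L'}$ is a top of $\mathbf S$. This is impossible, so every leaf other than $L$ equals $T_L$. The tree is therefore a path with ends $L,L'$, where $T_L=L'$ and $T_{L'}=L$. This path is a crossing, a contradiction.

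Finally, the $\prec$-last member of $\mathbf S$ maximizes $|\mathbf Z_D|$. Its set of treatments must therefore equal that of a top. □

*Proof of Theorem 5.1.* (Part 1.) Fix $V\in\mathbf B$, and write $\mathbf S=\mathbf S_V$ and $\mathbf O=Pa(\mathbf S)\setminus\mathbf S$. By Lemma C.1, $V$ is a top of $\mathbf S$. So every treatment in $An(\mathbf S)$ belongs to $\mathbf Z_V$. Let

$$\mathbf E=\{D\in\mathbf N:\mathbf Z_V\not\subseteq\mathbf Z_D\}\ \cup\ (An(\mathbf S)\cap\mathbf N).$$

This set contains all its ancestors in $\mathbf N$.

No bidirected edge joins $\mathbf S$ to $\mathbf E\setminus\mathbf S$. To see this, suppose $D\notin\mathbf S$ has such an edge to $\mathbf S$. Then $D\in\mathbf B$ and $D\succ V$, so $D\notin An(\mathbf S)$. Lemma C.1 applied to $\mathbf S\cup\{D\}$ gives $\mathbf Z_V\subseteq\mathbf Z_D$. Hence $D\notin\mathbf E$.

Fix values $\mathbf s,\mathbf o$. Define the *clamped run* by replacing the mechanisms of $\mathbf S$ with the constants $\mathbf s$, keeping the same rule for when variables become visible. By (7), the real run has $(\mathbf S,\mathbf O)=(\mathbf s,\mathbf o)$ exactly when both of the following hold:

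- (a) the equations of $\mathbf S$ are satisfied at $(\mathbf s,\mathbf o)$;
- (b) the clamped run has $\mathbf O=\mathbf o$.

Until the last member of $\mathbf Z_V$ is assigned, the protocol sees only variables $D\in\mathbf N$ with $\mathbf Z_V\not\subseteq\mathbf Z_D$. Once it is assigned, the mechanisms of $An(\mathbf S)\cap\mathbf N$ determine $\mathbf O$. If $\mathbf Z_V=\emptyset$, they determine $\mathbf O$ before the protocol acts. So (b) depends only on the seed and the exogenous arguments of $\mathbf E\setminus\mathbf S$. It is therefore independent of (a).

Moreover, (b) does not depend on the constant $v$. Neither $V$ nor any of its descendants is visible before $\mathbf Z_V$ is fully assigned. And $V$ is not an ancestor of $\mathbf O$, because it is last in $\mathbf S$. Thus, for some function $K$,

$$P(\mathbf s,\mathbf o)=Q[\mathbf S]\cdot K(\mathbf m_V).$$

Since $V$ has no child in $\mathbf S$, normalizing over $v$ gives

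$$P(v\mid\mathbf m_V)=\frac{Q[\mathbf S]}{Q[\mathbf S\setminus\{V\}]}=\frac{Q[\{D\in\mathbf B:D\preceq V\}]}{Q[\{D\in\mathbf B:D\prec V\}]}.$$

All these factors are at least $Q[\mathbf N]>0$. The product over $V\in\mathbf B$ telescopes to (6).

(Part 2.) Take a direct crossing, with parents $X_1\in\mathbf Z\setminus\mathbf Z_{A_2}$ of $A_1$ and $X_2\in\mathbf Z\setminus\mathbf Z_{A_1}$ of $A_2$. Each marker model in Appendix B can be written as $A_1=\alpha(x_1,U)$, $A_2=\beta(x_2,U)$, with $A_1$ binary and all noise absorbed into $U$. We embed such a model in the crossing.

Place $U$ on the last edge of the path. Let $\Lambda$ be the additive group of functions $\mathfrak X_{X_1}\to\mathbb Z_2$. On the first $\ell$ edges, in order, place independent uniform elements $T_0,\dots,T_{\ell-1}$ of $\Lambda$. Put $T_\ell=\alpha(\cdot,U)$, and define

$$A_1=T_0(X_1),\qquad C_j=T_{j-1}+T_j,\qquad A_2=\beta(X_2,U).$$

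All other variables of $\mathbf N$ are independent fair bits. This SCM is compatible with the diagram. The vector $(C_1,\dots,C_\ell)$ is uniform and independent of $U$, and

$$\hat A_1:=A_1+\sum_jC_j(X_1)=\alpha(X_1,U).$$

To imitate a protocol that starts with $X_1$, assign $\mathbf Z_{A_1}$ first. Then $A_1$ and all the $C_j$ are visible while $X_2$ is still unassigned, so $X_2$ can be chosen from $(X_1,\hat A_1)$ by the original rule. To imitate the opposite order, assign $\mathbf Z_{A_2}$ first and choose $X_1$ from $(X_2,A_2)$. In both cases, all treatments other than $X_1,X_2$ are independent fair bits. Both protocols are static.

For fixed $x_1,c_1,\dots,c_\ell$, the map $a_1\mapsto\hat a_1$ is a bijection. Under either protocol, or a mixture of them, we therefore have

$$P(\mathbf v)=\kappa\,p(x_1,x_2,\hat a_1,a_2),\qquad Q[\mathbf B](\mathbf v)=\kappa'\,q(\hat a_1,a_2\mid x_1,x_2),$$

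where $\kappa,\kappa'$ are positive rationals that depend only on the value sets. Expressions for all entries of $Q[\mathbf B]$ would give an expression in $p$ for $q(0,1\mid0,0)$ on the models of Section B.1, which that section rules out. The model of Section B.2 gives a positive rational $P$ and an entry of $Q[\mathbf B]$ that is not expressible by radicals.

If $\mathbf Z_V\subseteq Pa(V)$ throughout $\mathbf B$, every crossing is direct. The final equivalence then follows from parts 1 and 2. □
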